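\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\md}[2]{\bigl\|\,|\widehat{#1}|-|\widehat{#2}|\,\bigr\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{On the stability of phase retrieval for random circulant Bernoulli matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every fixed probability parameter in $(0,1)$, a random periodic sign sequence is shown to be determined among all sign sequences by its Fourier magnitudes, up to shift, reflection and sign, with a stability constant independent of the period. This holds with probability tending to one, in any fixed dimension. Elser's uniqueness conjecture for noisy bit retrieval follows.
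\end{abstract}

\section{Introduction}

A circulant matrix is determined by its list of eigenvalues, which is the discrete Fourier transform of its first row. Meckes \cite{meckes} bounded the probability that one of these eigenvalues vanishes when the entries are random signs. Miller \cite{miller} found its asymptotics for all orders and every fixed Bernoulli parameter. In this paper we ask how much of the matrix is determined by the absolute values of the eigenvalues, listed by frequency, when they are known only approximately.

This is the phase problem of X-ray crystallography for a two-valued signal. Let $G$ be an abelian group of order $n$, the main case being $G=\Z_n$. For $f\in\R^G$, a character $\chi\in\widehat G$ and $k\in G$, put
\[
\widehat f(\chi)=\frac1{\sqrt n}\sum_{j\in G}f_j\chi(j),\qquad A_f(k)=\sum_{j\in G}f_jf_{j+k}.
\]
The matrix $C_f=(f_{j-i})_{i,j\in G}$ has eigenvalues $\sqrt n\,\widehat f(\chi)$. The magnitudes $|\widehat f|$, the periodic autocorrelation $A_f$ and the Gram matrix $C_fC_f^T$ determine one another. Let $\Gamma_0$ be the group of maps $(f_j)\mapsto(f_{\pm j+s})$, $s\in G$, and let $\Gamma=\pm\Gamma_0$. The magnitudes are $\Gamma$-invariant, so we compare sign sequences by
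\[
\dist(f,g)=\min_{\tau\in\Gamma}d_H(f,\tau g),
\]
where $d_H$ is the Hamming distance.

We first describe earlier work. Patterson \cite{patterson} found inequivalent subsets of $\Z_n$ whose indicator functions have equal autocorrelations. Such sets are called \emph{homometric}. Their algebraic structure was described by Rosenblatt and Seymour \cite{rs}, and those with five elements were classified by Erickson and Jones \cite{ej}. Bendory and Edidin \cite{be} studied uniqueness for sparse signals and observed that homometric sets appear to be rare. Edidin and Suresh \cite{es} proved uniqueness for signals that are sparse in a generic basis.

For dense random signals, more is known when more data are given. If $C_f$ is nonsingular, then the \emph{triple} correlation determines $f$ up to shift, so singularity estimates give uniqueness for that problem \cite{kk}. Kogler's proof of the Odlyzko--Poonen conjecture \cite{kogler} implies that the exact \emph{aperiodic} autocorrelation determines almost every $0/1$ sequence up to shift and reversal. That deduction uses factorization of polynomials, and it does not survive errors in the data.

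Elser \cite{elser} calls the recovery of a sign sequence from $A_f$ \emph{bit retrieval}. In his noisy version, each nontrivial value $A_f(k)=A_f(-k)$ is changed by a random $\pm2$. He proved that reversing a single sign of a random $f$ is exponentially unlikely to give a second solution, and he conjectured that uniqueness holds in general, up to $\Gamma$. He also pointed out that experiments are much noisier: they measure $|\widehat f|^2$ to a fixed precision, which corresponds to errors of order $\sqrt n$ in $A_f(k)$. Our main theorem applies at this noise level.

\begin{thm}\label{thm:main}
Let $q\in(0,1)$ and $d\geq1$ be fixed. There are constants $c,C>0$ with the following property. Let $G$ be an abelian group of order $n\geq2$ generated by $d$ elements. Let $f\in\{\pm1\}^G$ have independent entries, equal to $1$ with probability $q$. Then, with probability at least $1-C\exp(-c\sqrt n/\log n)$, every $g\in\{\pm1\}^G$ satisfies
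\begin{align}
\sum_{\chi}\bigl(|\widehat f(\chi)|-|\widehat g(\chi)|\bigr)^2&\geq c\,\dist(f,g),\label{eq:main1}\\
\frac1n\sum_k\bigl(A_f(k)-A_g(k)\bigr)^2=\sum_{\chi}\bigl(|\widehat f(\chi)|^2-|\widehat g(\chi)|^2\bigr)^2&\geq c\,\dist(f,g).\label{eq:main2}
\end{align}
\end{thm}

The left side of \eqref{eq:main1} is never larger than $4\dist(f,g)$, so \eqref{eq:main1} is sharp up to the constant at every distance. Nothing is assumed about the factorization of $n$, and $d=3$ covers crystallographic grids. If every $|\widehat f(\chi)|^2$ is known to precision $\eta$, then all sign sequences consistent with the data lie within distance $O(\eta^2n)$ of $f$. For random errors, least squares does better.

\begin{cor}\label{cor:noise}
In the setting of Theorem \ref{thm:main}, there is $c_1=c_1(q,d)>0$ such that the following holds for $0<\sigma^2\leq c_1$. Let $e\in\R^G$ be independent of $f$, with $e_k=e_{-k}$ and with entries belonging to different pairs $\{k,-k\}$ independent. Assume that $\E\exp(\lambda e_k)\leq\exp(\lambda^2\sigma^2n/2)$ for all $k$ and all real $\lambda$. Put $t=\lceil n\exp(-c_1/\sigma^2)\rceil$. Then, with probability at least
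\[
1-C\exp(-c\sqrt n/\log n)-2\exp(-c_1t/\sigma^2),
\]
every $g\in\{\pm1\}^G$ with $\|A_f+e-A_g\|\leq\|e\|$ satisfies $\dist(f,g)<t$.
\end{cor}

Here and below, $\|\cdot\|$ is the Euclidean norm. Thus the orbit of $f$ can be recovered exactly from autocorrelations whose random errors have size a small multiple of $\sqrt{n/\log n}$. Elser's conjecture is the case of errors of size $2$ and $q=\frac12$.

\begin{cor}\label{cor:elser}
Let $q\in(0,1)$ be fixed, let $G=\Z_n$, and let $f$ be as above. Let $E_n$ be the set of vectors with $e_0=0$ and $e_k=e_{-k}\in\{\pm2\}$ for $k\neq0$. Choose $e$ uniformly from $E_n$, independently of $f$. With probability tending to one, every solution $(g,e')\in\{\pm1\}^G\times E_n$ of $A_g+e'=A_f+e$ has $g\in\Gamma f$.
\end{cor}

For matrices with entries $0$ and $1$ and exact data, one exceptional case remains. It comes from the vanishing of the eigenvalue $\sum_jf_j$, which also causes the exceptional case in Miller's theorem on signed matrices.

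\begin{cor}\label{cor:sets}
Let $q\in(0,1)$ be fixed, and let $S\subseteq\Z_n$ contain each element independently with probability $q$. The probability that $S$ is homometric to a set not of the form $\pm S+s$ is $O(\exp(-c\sqrt n/\log n))$, unless $q=\frac12$ and $n$ is even. In that case it is asymptotic to $\sqrt{2/(\pi n)}$.
\end{cor}

These results concern identifiability. We give no efficient algorithm, and we do not compute the constants.

The main idea is the following. The normalized autocorrelation takes at most $2^n$ values. It can therefore be denoised by a Lipschitz map whose derivative has small trace. Such a map must nevertheless respond fully when a single sign is changed, so this response is nonlinear. The nonlinear response depends continuously on the data, and it locates the sequence, approximately, in a list of polynomial size. Consequently a second solution, if one usually existed, could be made to move continuously when signs of $f$ are changed at random. Linearizing this motion shows that the second solution is close to the orbit of $f$.

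Section \ref{sec:prelim} collects notation and standard tools. Section \ref{sec:local} treats sequences $g$ close to $f$. The polynomial list is constructed in Section \ref{sec:list}. Section \ref{sec:main} treats distant sequences and contains the proofs of the theorem and its corollaries.

\section{Preliminaries}\label{sec:prelim}

All constants may depend on $q$ and $d$, and further dependence is shown by subscripts. The values of $c$ and $C$ may change from line to line. We assume throughout that $n$ is sufficiently large.

It is convenient to standardize the entries. The substitution
\begin{equation}\label{eq:standard}
x_j=\frac{f_j-(2q-1)}{2\sqrt{q(1-q)}}
\end{equation}
gives independent variables of mean $0$ and variance $1$. They take values in a two-point set $\cA$, whose points have opposite signs and are at distance $\Delta=(q(1-q))^{-1/2}\geq2$. Any random vector with the law of $x$ will be called a \emph{Bernoulli vector}.

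For $a\in\R^G$, define a vector $R(a)\in\R^G$ and a matrix $D_a$ by
\[
R(a)_k=n^{-1/2}A_a(k),\qquad (D_a)_{kj}=n^{-1/2}(a_{j+k}+a_{j-k})\qquad(k\neq0),
\]
with $R(a)_0=(D_a)_{0j}=0$. Then
\begin{equation}\label{eq:expand}
R(a+w)=R(a)+D_aw+R(w),\qquad D_aa=2R(a).
\end{equation}
The Fourier transforms of $R(a)$ and $D_aw$ are obtained from $|\widehat a|^2$ and $2\re(\overline{\widehat a}\,\widehat w)$ by subtracting their averages over $\widehat G$. We also put
\[
\mu(a,b)=\frac1n\max_{\tau\in\Gamma}\langle a,\tau b\rangle .
\]

\begin{defn}
A random vector $a\in\R^G$ is \emph{regular} if its entries are bounded by a constant and $\max_\chi\E|\widehat a(\chi)|^p=O_p(1)$ for every $p\geq 1$, uniformly in $G$.
\end{defn}

Bernoulli vectors are regular by Hoeffding's inequality. Sums, differences and conditional expectations of regular vectors are regular. If $a$ is regular, then $\E\|R(a)\|^2=O(n)$.

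\begin{lem}\label{lem:gram}
Let $a$ and $b$ be regular, with any joint law, and let $K=D_a^TD_b$. Then
\begin{enumerate}
\item $\max_{i,j}|K_{ij}|\leq4\mu(a,b)+O(1/n)$,
\item each moment of $\max_i\sum_jK_{ij}^2$ is bounded uniformly in $G$,
\item $\E\sum_j\bigl(K_{jj}-\frac2n\langle a,b\rangle\bigr)^2=O(1)$,
\item $\E\|K\|_{\op}^2=O(\sqrt n)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have
\[
K_{ij}=\frac2n\sum_ka_{i+k}b_{j+k}+\frac2n\sum_ka_{i+k}b_{j-k}-\frac4na_ib_j,
\]
which gives the first part. For fixed $i$, each of the first two terms has sum of squares over $j$ equal to $\frac4n\sum_\chi|\widehat a(\chi)|^2|\widehat b(\chi)|^2$. This gives the second part. The middle term depends only on $i+j$, and $j\mapsto2j$ is at most $2^d$-to-one, which gives the third part. Finally, $\|D_a\|_{\op}\leq2\max|\widehat a|$ and $\E\max|\widehat a|^8=O(n)$, and likewise for $b$. H\"older's inequality gives the last part.
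\end{proof}

\begin{lem}\label{lem:truncate}
Let $x$ be regular, and let $y\in\R^G$ be random with $\E\md{x}{y}^2=o(n)$. Then there is a function $\Phi$ with $\E\|R(x)-\Phi(y)\|^2=o(n)$. If $y$ is also regular, then $\E\|R(x)-R(y)\|^2=o(n)$.
\end{lem}

\begin{proof}
Let $\Phi(y)$ be the inverse Fourier transform of $\min(|\widehat y|,B)^2$, with its coordinate at $0$ set to zero. Pointwise,
\[
\bigl||\widehat x|^2-\min(|\widehat y|,B)^2\bigr|\leq2B\bigl||\widehat x|-|\widehat y|\bigr|+|\widehat x|^3/B.
\]
The first claim follows by letting $B\to\infty$ sufficiently slowly. For the second, apply the same bound also to the pair $(y,y)$.
\end{proof}

We use the inequalities of Hoeffding, McDiarmid, Rosenthal and Fano in their usual forms, together with the following four results. A general reference for the first three is \cite{blm}. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$.

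\begin{itemize}
\item \emph{Marton's inequality} \cite{marton}. If $\nu$ is a product probability measure on $\cA^G$ and $\nu'$ is any probability measure on $\cA^G$, then they can be coupled with expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\nu'\|\nu)/2}$.
\item \emph{Talagrand's inequality} \cite{talagrand}. If $x$ is a Bernoulli vector and $\Xi:\R^G\to\R$ is convex and $\ell$-Lipschitz, then $\Prob[|\Xi(x)-\E\Xi(x)|\geq t]\leq C\exp(-ct^2/\ell^2)$.
\item \emph{Bennett's inequality}. If $X$ is a sum of independent centered variables bounded in absolute value by $b$, and $\E X^2\leq v$, then $\Prob[|X|\geq t]\leq2(ev/(bt))^{t/b}$.
\item \emph{The I-MMSE formula} \cite{gsv}. If $X$ is a finitely valued random vector and $Z$ is an independent standard Gaussian vector, then
\[
I(X;\sqrt S X+Z)=\frac12\int_0^S\E\bigl\|X-\E[X\mid\sqrt sX+Z]\bigr\|^2\,ds.
\]
\end{itemize}

\section{Bounds for nearby sequences}\label{sec:local}

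In this section we prove the inequalities of Theorem \ref{thm:main} when $\dist(f,g)/n$ is small. A union bound handles perturbations whose Fourier transform is spread out. The remaining perturbations are approximated by members of a small set, and with high probability none of them keeps the entries inside $\cA$. The approximation is by Maurey's sampling method, as used for example in \cite{rv}.

\begin{prop}\label{prop:local}
There are $\beta_0,c,C>0$ such that a Bernoulli vector $x$ has the following property with probability at least $1-C\exp(-c\sqrt n/\log n)$. Every $x'\in\cA^G$ with $d_H(x,x')\leq\beta_0n$ satisfies
\[
\sum_{\chi\neq1}\bigl(|\widehat x(\chi)|^p-|\widehat{x'}(\chi)|^p\bigr)^2\geq c\,d_H(x,x')\qquad(p=1,2).
\]
\end{prop}

\begin{proof}
It suffices to prove this probability bound for each fixed distance $1\leq s\leq\beta_0n$. Put $L=\log(n/s)$. By taking $\beta_0$ small, we may assume that $L$ exceeds any given constant. Write $x'=x+\Delta w$, where $w\in\{0,\pm1\}^G$ has $s$ nonzero entries. There are at most $\exp(s(L+2))$ such vectors $w$, and each satisfies $|\widehat w|\leq s/\sqrt n$.

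Let $a_-\leq a_+$ be the absolute values of the points of $\cA$, and put $\theta=a_-/(48a_+)$. Define
\[
\Omega_w=\{\chi\neq1:0<|\widehat w(\chi)|\leq1/L\},\qquad m_w=\sum_{\chi\in\Omega_w}|\widehat w(\chi)|^2.
\]

\emph{Vectors with $m_w\geq\theta s$.} Fix such a $w$. For $\chi\in\Omega_w$, let
\[
t_\chi=\re\bigl(\overline{\widehat w(\chi)}\,\widehat x(\chi)\bigr)/|\widehat w(\chi)|.
\]
Its variance is $\frac12$ if $\chi^2\neq1$ and $1$ otherwise, and its fourth moment is bounded. Hence there are constants $c_0,C_0>0$ with $\E|t_\chi|\geq5c_0$ and $\E(|\widehat x(\chi)|-C_0)_+\leq c_0/2$. The functions
\[
\Xi_1=\sum_{\chi\in\Omega_w}|\widehat w(\chi)|^2|t_\chi|,\qquad
\Xi_2=\sum_{\chi\in\Omega_w}|\widehat w(\chi)|^2(|\widehat x(\chi)|-C_0)_+
\]
of $x$ are convex and $\ell$-Lipschitz, where $\ell^2=\sum_{\Omega_w}|\widehat w|^4\leq s\min(L^{-2},s^2/n)$. By Talagrand's inequality, $\Xi_1\geq4c_0m_w$ and $\Xi_2\leq c_0m_w$, except with probability at most $C\exp(-c\max(sL^2,n/s))$. Since $L$ is large, these inequalities hold for all such $w$ simultaneously, except with probability at most $C\exp(-c\sqrt n)$.

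Call $\chi\in\Omega_w$ \emph{good} if $|t_\chi|\geq c_0$ and $|\widehat x(\chi)|\leq2C_0$. From
\[
|t_\chi|\leq c_0+2C_0\one_{\chi\text{ good}}+2(|\widehat x(\chi)|-C_0)_+
\]
we obtain $\sum_{\chi\text{ good}}|\widehat w(\chi)|^2\geq c_0\theta s/(2C_0)$. We may assume that $\Delta/L\leq c_0$. At a good character we then have
\[
\bigl||\widehat{x'}|^2-|\widehat x|^2\bigr|=\Delta|\widehat w|\,\bigl|2t_\chi+\Delta|\widehat w|\bigr|\geq\Delta c_0|\widehat w|,\qquad|\widehat x|+|\widehat{x'}|\leq4C_0+c_0.
\]
Both asserted inequalities follow for these $w$.

\emph{Vectors with $m_w<\theta s$.} We show that $x+\Delta w\notin\cA^G$ for all such $w$, with the required probability. They exist only if $s>\sqrt n/\log n$, since otherwise $m_w\geq s-s^2/n$. Taking $\beta_0\leq\theta$ to account for the trivial character, we have
\[
\sum_{|\widehat w|\leq1/L}|\widehat w|^2\leq2\theta s.
\]
Sample $t=\lceil s/L^2\rceil$ indices $j$ independently and uniformly from the support of $w$. Let $v$ be $s/t$ times the sum of the corresponding vectors $w_j\mathbf e_j$, where $\mathbf e_j$ is a standard basis vector. At each character, $\zeta=\widehat v-\widehat w$ is a sum of $t$ independent centered terms bounded by $2s/(t\sqrt n)$. Thus
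\[
\E|\zeta|^2\leq CL^2s/n,\qquad\E|\zeta|^4\leq CL^4s^2/n^2.
\]
Define the real vector $w^*$ by $\widehat{w^*}=\widehat v\,\one_{|\widehat v|>1/(2L)}$. Considering the retained and the discarded coefficients separately gives
\[
|\widehat{w^*}-\widehat w|^2\leq|\widehat w|^2\one_{|\widehat w|\leq1/L}+4|\zeta|^2\one_{|\widehat w|>1/(4L)}+16L^2|\zeta|^4.
\]
At most $16L^2s$ characters have $|\widehat w|>1/(4L)$. Therefore
\[
\E\|w^*-w\|^2\leq2\theta s+CL^6e^{-L}s\leq3\theta s.
\]
Fix a sample with $\|w^*-w\|^2\leq3\theta s$, and round $w^*$ to a nearest vector $w^\#\in\{0,\pm1\}^G$. Then $d_H(w,w^\#)\leq12\theta s$, and in particular $\|w^\#\|^2\leq2s$. The vector $w^\#$ is determined by a multiset of $t$ signed indices. As $w$ varies, it therefore takes at most $\binom{2n+t}{t}\leq\exp(4s/L)$ values.

If $x+\Delta w\in\cA^G$, then $x_jw_j\leq-a_-$ on the support of $w$, so
\[
\langle x,w^\#\rangle\leq-a_-s+24\theta sa_+=-a_-s/2.
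\]
For fixed $w^\#$, this has probability at most $\exp(-cs)$ by Hoeffding's inequality. Since $L$ is large and $s>\sqrt n/\log n$, a union bound over $w^\#$ completes the proof.
\end{proof}

\section{Estimation of a Bernoulli vector from its autocorrelation}\label{sec:list}

We now show that an approximation to $R(x)$, supplemented by $O(\log n)$ bits, gives an approximation to $x$. The first step is to construct a denoiser. It rests on the fact that a variable of bounded entropy can be estimated, at some noise level, with error much smaller than the noise; compare \cite{wv}. The Lipschitz property comes from the classical Yosida regularization of a monotone map. In this section $Z$ is a standard Gaussian vector in $\R^n$, independent of everything else.

\begin{lem}\label{lem:denoiser}
For every $\eta\in(0,1)$ there is $\rho_0>0$ with the following property. Let $X\in\R^n$ be a random vector taking at most $2^n$ values. Then there are $\rho\in[\rho_0,1]$ and a smooth map $Q:\R^n\to\R^n$, whose Jacobian is symmetric with eigenvalues in $[0,1]$, such that $F(y)=\E\,Q(y+\rho Z)$ satisfies
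\[
\E\|F(X)-(1-\eta)X\|^2\leq\eta^2n,\qquad\E\tr\nabla F(X)\leq\eta n.
\]
\end{lem}

\begin{proof}
Put $\alpha=\eta^4/4$. For $\sigma>0$, let $Y=X+\sigma Z$ and $P(y)=\E[X\mid Y=y]$. There is $\sigma\in[e^{-1/\alpha},1]$ with
\[
\E\|P(Y)-X\|^2\leq\alpha\sigma^2n.
\]
Indeed, otherwise the I-MMSE formula with $S=e^{2/\alpha}$ would give $H(X)\geq n$, whereas $H(X)\leq n\log2$. Fix such a $\sigma$ and put $\rho=\eta\sigma$.

The Jacobian $\nabla P(y)=\sigma^{-2}\operatorname{Cov}(X\mid Y=y)$ is positive semidefinite. Hence $J(y)=\eta y+(1-\eta)P(y)$ is the gradient of a strongly convex function, and so it is a diffeomorphism of $\R^n$. Let $Q=(1-\eta)P\circ J^{-1}$. Its Jacobian is symmetric, with eigenvalues of the form $\lambda/(\eta+\lambda)$, $\lambda\geq0$. In particular, $Q$ is $1$-Lipschitz. Since
\[
J(Y)=X+\rho Z+(1-\eta)(P(Y)-X),\qquad Q(J(Y))=(1-\eta)P(Y),
\]
we have $\|Q(X+\rho Z)-(1-\eta)X\|\leq2\|P(Y)-X\|$. Consequently,
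\[
\E\|Q(X+\rho Z)-(1-\eta)X\|^2\leq\eta^2\rho^2n.
\]
The first assertion follows by Jensen's inequality. For the second, Gaussian integration by parts gives
\[
\E\tr\nabla F(X)=\rho^{-1}\E\langle Z,Q(X+\rho Z)-(1-\eta)X\rangle\leq\eta n.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:list}
For every $r>0$ there are $\epsilon,M>0$ such that the following holds for all sufficiently large $n$. Let $x$ be a Bernoulli vector, and let $U$ be a finitely valued random variable on the same probability space. Suppose that $\E\|R(x)-\Phi(U)\|^2\leq\epsilon^2n$ for some function $\Phi$. Then there is a function $W$ of $(x,U)$, taking at most $n^M$ values, such that
\[
\E\bigl\|x-\E[x\mid U,W]\bigr\|^2\leq rn.
\]
\end{prop}

\begin{proof}
Let $\eta,\kappa\in(0,1)$ be parameters, to be chosen at the end.

\emph{Construction of $W$.} We use an energy increment argument in the manner of Frieze and Kannan \cite{fk}. For a $\sigma$-algebra $\cG$ with $\sigma(U)\subseteq\cG\subseteq\sigma(x,U)$, put $\psi=x-\E[x\mid\cG]$. Let $\psi'$ be a conditionally independent copy of $\psi$ given $\cG$. Start with $\cG=\sigma(U)$.

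Suppose that $\E\mu(\psi,\psi')>\kappa$. Fixing a suitable value of $\psi'$ on each atom of $\cG$, we obtain a $\cG$-measurable vector $v$, with entries bounded by $\Delta$, such that $\E\mu(\psi,v)>\kappa$. Let $\tau\in\Gamma$ maximize $\langle\psi,\tau v\rangle$, and let $\cG'$ be generated by $\cG$ and $\tau$. Then
\[
\kappa n<\E\bigl\langle\E[\psi\mid\cG'],\tau v\bigr\rangle\leq\Delta\sqrt n\,\bigl(\E\|\E[\psi\mid\cG']\|^2\bigr)^{1/2}.
\]
Replacing $\cG$ by $\cG'$ therefore decreases $\E\|\psi\|^2$ by at least $\kappa^2n/\Delta^2$. Initially $\E\|\psi\|^2\leq n$, so after at most $\Delta^2/\kappa^2$ steps we reach
\begin{equation}\label{eq:incoherent}
\E\mu(\psi,\psi')\leq\kappa.
\end{equation}
Let $W$ be the list of the elements $\tau$ that were used. It takes at most $(4n)^{\Delta^2/\kappa^2}$ values, and $\cG=\sigma(U,W)$. The vector $\psi$ is regular, with constants independent of $\cG$. It remains to bound $\E\|\psi\|^2$.

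\emph{The response to a single change.} Apply Lemma \ref{lem:denoiser} to $X=R(x)$. Let $\tilde x$ be a Bernoulli vector independent of $(x,U)$, and let $x^{(j)}$ be $x$ with $x_j$ replaced by $\tilde x_j$. Put
\begin{gather*}
a_j=R(x^{(j)})-R(x)=(\tilde x_j-x_j)D_x\mathbf e_j,\qquad
b_j=\frac{\tilde x_j-x_j}{1+x_j^2}D_\psi\mathbf e_j,\\
\partial_j=F(X+a_j)-F(X).
\end{gather*}
The norms of $a_j$ and $b_j$ are bounded by a constant. The pair $(x,x^{(j)})$ is exchangeable, and $\sum_j\E[a_j\mid x]=-2X$ by \eqref{eq:expand}. Thus every function $\Psi:\cA^G\to\R^G$ satisfies
\[
\sum_j\E\langle a_j,\Psi(x^{(j)})-\Psi(x)\rangle=4\,\E\langle X,\Psi(x)\rangle.
\]
Take $\Psi(x)=F(X)-X$, and note that $\E\|\Psi(x)\|^2\leq C\eta^2n$. Since $\|\partial_j\|\leq\|a_j\|$, we get
\[
\sum_j\E\|\partial_j-a_j\|^2\leq-2\sum_j\E\langle a_j,\partial_j-a_j\rangle=-8\,\E\langle X,\Psi(x)\rangle\leq C\eta n.
\]
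On the other hand, $\E[(\tilde x_j-x_j)^2\mid x,U]=1+x_j^2$ and $\E[\psi\mid\cG]=0$. Therefore
\[
\sum_j\E\langle b_j,a_j\rangle=\E\tr(D_\psi^TD_x)=\E\|D_\psi\|_{\HS}^2\geq\Bigl(2-\frac4n\Bigr)\E\|\psi\|^2.
\]
The last step uses $\sum_{j,k}\psi_{j+k}\psi_{j-k}\geq0$. This holds because the sum is a positive multiple of the sum of the squares of the totals of $\psi$ over the cosets of $2G$. The last two displays and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:response}
\E\|\psi\|^2\leq\sum_j\E\langle b_j,\partial_j\rangle+C\sqrt\eta\,n.
\end{equation}

\emph{The linear part of the response.} Define
\[
h_j=\exp\Bigl(\frac{\langle Z,a_j\rangle}\rho-\frac{\|a_j\|^2}{2\rho^2}\Bigr)-1-\frac{\langle Z,a_j\rangle}\rho,\qquad V=\sum_jh_jb_j.
\]
Translating the Gaussian density gives $\partial_j=\nabla F(X)a_j+\E_Z[h_jQ(X+\rho Z)]$. Hence
\begin{equation}\label{eq:split}
\sum_j\E\langle b_j,\partial_j\rangle=\sum_j\E\langle b_j,\nabla F(X)a_j\rangle+\E\langle Q(X+\rho Z),V\rangle.
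\end{equation}
By Lemma \ref{lem:gram} (part 2),
\[
\E\Bigl\|\sum_jb_ja_j^T\Bigr\|_{\HS}^2=\E\sum_{i,j}\langle b_i,b_j\rangle\langle a_i,a_j\rangle\leq C\,\E\bigl[\|D_\psi^TD_\psi\|_{\HS}\|D_x^TD_x\|_{\HS}\bigr]\leq Cn.
\]
The matrix $\nabla F$ is symmetric with eigenvalues in $[0,1]$, so $\|\nabla F\|_{\HS}^2\leq\tr\nabla F$. By Lemma \ref{lem:denoiser}, the first term on the right of \eqref{eq:split} is therefore at most $C\sqrt\eta\,n$.

\emph{The nonlinear part of the response.} Let $(x',\tilde x')$ be a conditionally independent copy of $(x,\tilde x)$ given $\cG$. Form $\psi',a_j',b_j',h_j',V'$ from it, using the same $Z$. A Gaussian computation gives
\[
\E_Z[h_ih_j']=e^t-1-t,\qquad t=\langle a_i,a_j'\rangle/\rho^2.
\]
Since $|t|\leq C_\eta$, this lies between $0$ and $C_\eta\langle a_i,a_j'\rangle^2$. The same holds without the primes. Lemma \ref{lem:gram} (parts 1 and 2) now gives $\E\|V\|^2\leq C_\eta n$, and also
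\begin{align*}
\E\bigl\|\E[V\mid\cG,Z]\bigr\|^2=\E\langle V,V'\rangle
&\leq C_\eta\,\E\Bigl[\Bigl(\mu(\psi,\psi')+\frac1n\Bigr)\|D_x^TD_{x'}\|_{\HS}^2\Bigr]\\
&\leq C_\eta(\kappa+1/n)^{1/2}n.
\end{align*}
The last step uses the Cauchy--Schwarz inequality, \eqref{eq:incoherent} and the boundedness of $\mu(\psi,\psi')$.

Write $\Phi=\Phi(U)$. Since $Q$ is $1$-Lipschitz and $\E_ZV=0$,
\[
\E\langle Q(X+\rho Z),V\rangle\leq C_\eta\epsilon n+\E\langle Q(\Phi+\rho Z)-Q(\Phi),V\rangle.
\]
The vector $Q(\Phi+\rho Z)-Q(\Phi)$ is determined by $\cG$ and $Z$, and its norm is at most $\|Z\|$. In the last term we may therefore replace $V$ by $\E[V\mid\cG,Z]$. Together with \eqref{eq:response} and \eqref{eq:split}, this yields
\[
\E\|\psi\|^2\leq\Bigl(C\sqrt\eta+C_\eta\epsilon+C_\eta(\kappa+1/n)^{1/4}\Bigr)n.
\]
Choose $\eta$ small in terms of $r$, and then choose $\epsilon$ and $\kappa$ small in terms of $\eta$ and $r$.
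\end{proof}

\section{Main theorem}\label{sec:main}

It remains to exclude distant sequences with nearly the same magnitudes. The next lemma supplies the vector against which the linearized equation will be tested.

\begin{lem}\label{lem:test}
For every $\beta_1\in(0,1)$ there is $\gamma>0$ with the following property. Along a sequence of groups, let $x$ and $y$ be Bernoulli vectors, coupled so that $\mu(x,y)\leq1-\beta_1$ with probability $1-o(1)$. For every fixed $\kappa\in(0,1)$, there is a regular vector $\psi$, determined by $(x,y)$, such that with probability $1-o(1)$,
\[
\mu(y,\psi)\leq2\kappa,\qquad\langle x,\psi\rangle\geq\gamma n.
\]
The regularity constants of $\psi$ depend on $\kappa$, but $\gamma$ does not.
\end{lem}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent copies of an entry of $x$. We claim that there is $\gamma>0$ such that all finite sums satisfy
\begin{equation}\label{eq:twopoint}
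\E\min_{a\in\cA}\Bigl(\sum_ic_i\xi_i-a\Bigr)^2\geq2\gamma\qquad\text{if }\sum_ic_i^2\leq2,\ \max_i|c_i|\leq1-\beta_1.
\end{equation}
These sums have bounded fourth moments. If the claim failed, a sequence of them would converge in law to a centered variable supported on $\cA$. Such a variable has variance $1$, so $\sum_ic_i^2\to1$. The bound on $\max|c_i|$ then allows us to split each sum into two independent parts with variances bounded away from zero. Passing to a subsequence, we obtain a two-valued sum of two independent nonconstant variables. This is impossible, and the claim follows.

Let $t=\lceil2/\kappa^2\rceil$. Two distinct maps $j\mapsto\pm j+s$ agree at no more than $2^d$ points. By McDiarmid's inequality and a union bound, the following therefore holds with probability $1-o(1)$. For all distinct $\tau_1,\dots,\tau_t\in\Gamma_0$, the empirical law of $((\tau_1y)_j,\dots,(\tau_ty)_j)$, $j\in G$, is uniformly within $o(1)$ of the law of $(\xi_1,\dots,\xi_t)$. We work on this event, and assume also that $\|x\|^2=n+o(n)$ and $\mu(x,y)\leq1-\beta_1$. Elsewhere we put $\psi=0$.

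For $\tau\in\Gamma_0$, let $c_\tau=\langle x,\tau y\rangle/n$, and let $\mathcal T=\{\tau:|c_\tau|>\kappa\}$. Any $t$ of the vectors $\tau y/\sqrt n$ are orthonormal up to $o(1)$. Bessel's inequality gives $|\mathcal T|<t$ and $\sum_{\mathcal T}c_\tau^2\leq1+o(1)$. Put
\[
\psi=x-\sum_{\tau\in\mathcal T}c_\tau\,\tau y.
\]
This vector is regular, because $|\widehat{\tau y}|=|\widehat y|$. The quantity $\langle\psi,\tau y\rangle/n$ equals $o(1)$ for $\tau\in\mathcal T$ and $c_\tau+o(1)$ otherwise. Hence $\mu(y,\psi)\leq2\kappa$ and $\langle x,\psi\rangle=\|\psi\|^2+o(n)$. Since $x\in\cA^G$, \eqref{eq:twopoint} gives $\|\psi\|^2\geq(2\gamma-o(1))n$.
\end{proof}

\begin{prop}\label{prop:global}
Let $f$ be as in Theorem \ref{thm:main}. For every $\beta>0$ there is $\epsilon>0$ such that, for all sufficiently large $n$, the following holds with probability at least $1-e^{-\epsilon n}$. Every $g\in\{\pm1\}^G$ with $\dist(f,g)\geq\beta n$ satisfies $\md{f}{g}^2\geq\epsilon n$.
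\end{prop}

\begin{proof}
Suppose not. Then along a sequence of groups with $n\to\infty$, there is a set $\mathcal B$ of probability $e^{-o(n)}$ such that each $f\in\mathcal B$ has a partner $g$ with $\dist(f,g)\geq\beta n$ and $\md{f}{g}^2=o(n)$, uniformly in $f$.

\emph{Step 1: the partner may be taken to be a Bernoulli vector.} By Marton's inequality, the expected Hamming distance from $f$ to $\mathcal B$ is $o(n)$. Let $g$ be the partner of a nearest point of $\mathcal B$, with its sign chosen so that $(\sum_jf_j)(\sum_jg_j)\geq0$. Standardize $f$ and $g$ by \eqref{eq:standard} to obtain $x,y\in\cA^G$. Then
\begin{equation}\label{eq:close}
\E\md{x}{y}^2=o(n).
\end{equation}
The choice of sign is needed only at the trivial character. At that character, \eqref{eq:close} gives $\E|\sum_jy_j|=o(n)$.

By Lemma \ref{lem:truncate}, Proposition \ref{prop:list} applies with $U=y$ for every fixed $r>0$. Rounding $\E[x\mid y,W]$ to $\cA^G$ recovers $x$ with at most $rn$ errors on average. Let $h$ be the binary entropy function. For $r<\frac12$, Fano's inequality gives $H(x\mid y)\leq M\log n+nh(r)$. Thus $H(x\mid y)=o(n)$, and $H(y)\geq nh(q)-o(n)$.

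Let $\nu$ be the law of $x$. The quantity $-\log\nu(y)$ equals $nh(q)$ plus a constant multiple of $\sum_jy_j$. Hence
\[
\mathrm{KL}(\operatorname{law}(y)\,\|\,\nu)=\E[-\log\nu(y)]-H(y)=o(n).
\]
By Marton's inequality, we may change $o(n)$ entries of $y$ on average so that it becomes a Bernoulli vector. This preserves \eqref{eq:close}.

With probability $1-o(1)$, we still have $d_H(x,\tau y)\geq\beta n/2$ for all $\tau\in\Gamma_0$. If $q=\frac12$, the same holds for $-\tau$. If $q\neq\frac12$, all entries of $x+\tau y$ are bounded away from zero. Since $\|x\|^2/n$ and $\|y\|^2/n$ tend to $1$ in probability, there is $\beta_1\in(0,1)$ such that $\mu(x,y)\leq1-\beta_1$ with probability $1-o(1)$.

Let $\gamma$ and $\psi$ be given by Lemma \ref{lem:test}, for a constant $\kappa$ chosen below. We then fix $\delta>0$ sufficiently small in terms of $\gamma$ and $\kappa$. All limits below are taken as $n\to\infty$ with $\kappa$ and $\delta$ fixed.

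\emph{Step 2: the partner follows a random perturbation.} Obtain $z$ from $x$ by resampling each entry independently with probability $\delta$. This operation is reversible, so given $z$, the vector $x$ is a $\delta$-resampling of $z$. Each coordinate of $R$ is a homogeneous multilinear polynomial of degree two. Thus
\[
\E\|R(x)-R(z)\|^2=2\bigl(1-(1-\delta)^2\bigr)\E\|R(x)\|^2\leq C\delta n.
\]
By Lemma \ref{lem:truncate}, $\E\|R(y)-R(z)\|^2\leq C\delta n$ as well. For small $\delta$, we may therefore apply Proposition \ref{prop:list} to the Bernoulli vector $y$, with $U=z$ and $r=\beta_0/2$. Let $W=W(y,z)$ be the resulting variable, and let $(x',y')$ be a conditionally independent copy of $(x,y)$ given $(z,W)$. Then $\E\|y-y'\|^2\leq\beta_0n$. Since $\Delta\geq2$,
\begin{equation}\label{eq:quarter}
\Prob[d_H(y,y')>\beta_0n]\leq\tfrac14.
\end{equation}

Put $\cF=\sigma(x,y,z)$. We have $I(x';x,y\mid z)\leq H(W)=O(\log n)$, and the law of $x'$ given $z$ is a product measure. Apply Marton's inequality conditionally on $\cF$. After changing $o(n)$ entries of $x'$ on average, we may assume that, given $\cF$, the vector $x'$ is exactly a $\delta$-resampling of $z$. The vectors $x'$ and $y'$ are still Bernoulli vectors, and they still satisfy the analogue of \eqref{eq:close}.

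Now $\E\|x-x'\|^2\leq4\delta n$, so $\E\md{y}{y'}^2\leq12\delta n+o(n)$. We combine this with \eqref{eq:quarter}, Markov's inequality and Proposition \ref{prop:local} applied to $y$. It follows that the event
\[
\mathcal E_1=\{d_H(y,y')\leq C_1\delta n\}
\]
has probability at least $\frac12$, where $C_1$ is independent of $\kappa$ and $\delta$.

\emph{Step 3: linearization.} Put
\[
u=x'-(1-\delta)z,\qquad v=x'-x,\qquad w=y'-y,\qquad T=D_\psi u.
\]
Given $\cF$, the entries of $u$ are independent, centered and bounded by $\Delta$. Their variances are $\delta+\delta(1-\delta)z_j^2\in[\delta,C\delta]$. Rosenthal's inequality gives $\E|\widehat u(\chi)|^p\leq C_p\delta^{p/2}$ for $p\geq2$ and $n\geq1/\delta$. Since $\psi$ is regular, it follows that
\begin{equation}\label{eq:Tmoments}
\E|\widehat T(\chi)|^p\leq C_{p,\kappa}\delta^{p/2}.
\end{equation}
By Lemma \ref{lem:truncate}, both $R(x)-R(y)$ and $R(x')-R(y')$ have expected squared norm $o(n)$. We expand by \eqref{eq:expand} and take inner products with $T$. This gives
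\begin{equation}\label{eq:linear}
\langle D_xv,T\rangle=\langle D_yw,T\rangle+\langle R(w)-R(v),T\rangle+N_1,\qquad\E|N_1|=o(n).
\end{equation}
We estimate the three inner products in turn.

For the left side, let $K=D_x^TD_\psi$, so that $\langle D_xv,T\rangle=u^TKu+(v-u)^TKu$. Both $K$ and the bounded vector $v-u$ are $\cF$-measurable. Given $\cF$, this expression therefore has mean $\sum_jK_{jj}\E[u_j^2\mid\cF]$ and variance at most $Cn\|K\|_{\op}^2$. By Lemma \ref{lem:gram} (parts 3 and 4), it differs from
\[
\frac2n\langle x,\psi\rangle\sum_j\E[u_j^2\mid\cF]
\]
by $o(n)$ in probability. Lemma \ref{lem:test} shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:lower}
\langle D_xv,T\rangle\geq\gamma\delta n.
\end{equation}

Next, let $K'=D_y^TD_\psi$. By Lemmas \ref{lem:gram} and \ref{lem:test}, there is an event $\mathcal E_2\in\cF$ of probability at least $\frac9{10}$ on which
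\[
\max_{i,j}|K'_{ij}|\leq9\kappa,\qquad\max_i\sum_j(K'_{ij})^2\leq C_\kappa.
\]
On this event and given $\cF$, each $(K'u)_i$ is a sum of independent centered terms bounded by $b=9\Delta\kappa$, with total variance at most $C_\kappa\delta$. For small $\delta$, integrating Bennett's inequality over $t\geq2b$ gives
\[
\E\bigl[(|(K'u)_i|-2b)_+\mid\cF\bigr]\leq C_\kappa\delta^2.
\]
On $\mathcal E_1$, the vector $w$ has at most $C_1\delta n$ nonzero entries, each of absolute value $\Delta$. Hence on $\mathcal E_1\cap\mathcal E_2$,
\begin{equation}\label{eq:upper}
\langle D_yw,T\rangle=\sum_iw_i(K'u)_i\leq18\Delta^2C_1\kappa\delta n+N_2,
\end{equation}
where $N_2=\Delta\one_{\mathcal E_2}\sum_i(|(K'u)_i|-2b)_+$ has expectation at most $C_\kappa\delta^2n$.

For the quadratic terms, the inequality $|t|\leq\delta^{1/4}+|t|^5/\delta$ gives
\[
|\langle R(w),T\rangle|\leq\sum_\chi|\widehat w|^2|\widehat T|\leq\delta^{1/4}\|w\|^2+\delta^{-1}\sum_\chi|\widehat w|^2|\widehat T|^5.
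\]
The vector $w$ is a difference of Bernoulli vectors, so it is regular. By \eqref{eq:Tmoments}, the last term has expectation at most $C_\kappa\delta^{3/2}n$. Moreover, $\|w\|^2\leq C\delta n$ on $\mathcal E_1$. The same argument applies to $v$, using $\E\|v\|^2\leq4\delta n$. Thus
\[
N_3=\one_{\mathcal E_1}|\langle R(w)-R(v),T\rangle|
\]
has expectation at most $C_\kappa\delta^{5/4}n$.

Choose $\kappa$ so that $18\Delta^2C_1\kappa\leq\gamma/2$. If $\delta$ is small enough and $n$ is large, Markov's inequality gives $|N_1|+N_2+N_3\leq\gamma\delta n/4$ with probability at least $\frac9{10}$. By \eqref{eq:linear} and \eqref{eq:upper}, we then have $\langle D_xv,T\rangle\leq\frac34\gamma\delta n$ with probability at least $\frac3{10}$. This contradicts \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Bounded values of $n$ are covered by increasing $C$. Assume the conclusions of Proposition \ref{prop:local} and of Proposition \ref{prop:global} with $\beta=\beta_0$. Replacing $g$ by an element of its orbit, we may suppose that $\dist(f,g)=d_H(f,g)$.

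If this distance is at most $\beta_0n$, then \eqref{eq:main1} and \eqref{eq:main2} follow from Proposition \ref{prop:local}, because \eqref{eq:standard} only rescales the nontrivial Fourier coefficients. Otherwise,
\[
\epsilon n\leq\sum_\chi\bigl(|\widehat f|-|\widehat g|\bigr)^2\leq\sum_\chi\bigl||\widehat f|^2-|\widehat g|^2\bigr|\leq\sqrt n\Bigl(\sum_\chi\bigl(|\widehat f|^2-|\widehat g|^2\bigr)^2\Bigr)^{1/2}.
\]
Both inequalities follow, since $\dist(f,g)\leq n$. The equality in \eqref{eq:main2} is Parseval's identity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:noise}]
Fix $f$ for which \eqref{eq:main2} holds for all $g$, and put $c_1=c/48$. Let $\dist(f,g)=s\geq t$ and $v=A_g-A_f$, so that $\|v\|^2\geq cns$. The inequality $\|e-v\|\leq\|e\|$ means that $\langle e,v\rangle\geq\|v\|^2/2$. Since $\E\exp(\lambda\langle e,v\rangle)\leq\exp(\lambda^2\sigma^2n\|v\|^2)$, its probability is at most
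\[
\exp\bigl(-\|v\|^2/(16\sigma^2n)\bigr)\leq\exp(-3c_1s/\sigma^2).
\]
The event depends only on the orbit of $g$. The number of orbits at distance $s$ is at most $\binom ns\leq\exp(2c_1s/\sigma^2)$. Summing over $s\geq t$ proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:elser}]
Every solution satisfies $\|A_f+e-A_g\|=\|e'\|=\|e\|$. Apply Corollary \ref{cor:noise} with $\sigma^2=4/n$, for which $t=1$ when $n$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sets}]
Put $f=2\cdot\one_S-1$. Homometric sets have equal cardinalities, and their sign sequences have equal autocorrelations. Outside the exceptional event of Theorem \ref{thm:main}, every set homometric to $S$ is therefore of the form $\pm S+s$ or $\pm S^c+s$. The second form requires $|S|=n/2$. This is impossible for odd $n$ and exponentially unlikely for $q\neq\frac12$.

Now let $q=\frac12$ and let $n$ be even. If $|S|=n/2$, then $S^c$ is homometric to $S$, as Patterson observed \cite{patterson}, because the two indicator functions have the same Fourier magnitudes. For each $\tau\in\Gamma_0$, the equation $f=-\tau f$ has at most $2^{n/2}$ solutions. Hence $S^c$ has the form $\pm S+s$ with probability at most $2n\cdot2^{-n/2}$. The probability in question is therefore
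\[
2^{-n}\binom n{n/2}+O\bigl(\exp(-c\sqrt n/\log n)\bigr)\sim\sqrt{\frac2{\pi n}}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{be} T.~Bendory and D.~Edidin, \emph{Toward a mathematical theory of the crystallographic phase retrieval problem}, SIAM J. Math. Data Sci., 2 (2020), pp.~809--839.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{es} D.~Edidin and A.~Suresh, \emph{The generic crystallographic phase retrieval problem}, arXiv:2307.06835.

\bibitem{elser} V.~Elser, \emph{The complexity of bit retrieval}, IEEE Trans. Inform. Theory, 64 (2018), pp.~412--428. arXiv:1601.03428.

\bibitem{ej} W.~Q. Erickson and N.~B. Jones, \emph{Homometric subsets of $\Z_n$ with cardinality 5: classification and enumeration}, arXiv:2412.08997.

\bibitem{fk} A.~Frieze and R.~Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica, 19 (1999), pp.~175--220.

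\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, \emph{Mutual information and minimum mean-square error in Gaussian channels}, IEEE Trans. Inform. Theory, 51 (2005), pp.~1261--1282.

\bibitem{kk} T.~Keleti and M.~N. Kolountzakis, \emph{On the determination of sets by their triple correlation in finite cyclic groups}, Online J. Anal. Comb., 1 (2006).

\bibitem{kogler} C.~Kogler, \emph{The Odlyzko--Poonen conjecture on irreducibility of random polynomials}, arXiv:2609.26771.

\bibitem{marton} K.~Marton, \emph{A simple proof of the blowing-up lemma}, IEEE Trans. Inform. Theory, 32 (1986), pp.~445--446.

\bibitem{meckes} M.~W. Meckes, \emph{Some results on random circulant matrices}, in High Dimensional Probability V, IMS Collections 5, 2009, pp.~213--223.

\bibitem{miller} N.~Miller, \emph{On the singularity probability of random circulant Bernoulli matrices}, arXiv:2411.17577.

\bibitem{patterson} A.~L. Patterson, \emph{Ambiguities in the X-ray analysis of crystal structures}, Phys. Rev., 65 (1944), pp.~195--201.

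\bibitem{rs} J.~Rosenblatt and P.~D. Seymour, \emph{The structure of homometric sets}, SIAM J. Algebraic Discrete Methods, 3 (1982), pp.~343--350.

\bibitem{rv} M.~Rudelson and R.~Vershynin, \emph{On sparse reconstruction from Fourier and Gaussian measurements}, Comm. Pure Appl. Math., 61 (2008), pp.~1025--1045.

\bibitem{talagrand} M.~Talagrand, \emph{Concentration of measure and isoperimetric inequalities in product spaces}, Publ. Math. Inst. Hautes \'Etudes Sci., 81 (1995), pp.~73--205.

\bibitem{wv} Y.~Wu and S.~Verd\'u, \emph{MMSE dimension}, IEEE Trans. Inform. Theory, 57 (2011), pp.~4857--4879.

\end{thebibliography}

\end{document}
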